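# A note on the feasible sets that admit a polynomial rate of directional stationarity for upper-$C^{1,\alpha}$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Frank–Wolfe algorithm computes Clarke-stationary points of upper-$C^{1,\alpha}$ functions at a rate that ignores the dimension $n$ and the shape of the feasible set. We ask on which convex compact sets directional stationarity is equally cheap when the objective is a black box. We consider normalized problems with $\alpha\in(0,1]$ and count oracle calls only. A method has rate $(T,r)$ if, for every $\delta$, which it is not told, $T(\delta)$ calls ensure with probability $3/4$ that all subgradients within distance $r(\delta)$ of its output have Frank–Wolfe gap at most $\delta$.

We prove that a family of feasible sets admits $T$ and $1/r$ polynomial in $n/\delta$ if and only if a one-sided summing constant of these sets is polynomially bounded. In that case a randomized Frank–Wolfe variant has such a radius with the dimension-free count $T(\delta)=\mathcal O(\delta^{-(1+\alpha)/\alpha})$ known for Clarke stationarity. For integral polytopes with polynomially bounded data, the criterion is a polynomial bound on the vertex degree. Matroid base polytopes and $\ell_q$-balls satisfy the criterion. The Birkhoff polytope, the spectrahedron and the nuclear-norm ball do not, and they are already hard for the minimum of two convex quadratics.

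**Keywords** Nonsmooth Optimization, Frank–Wolfe Algorithm, Directional Stationarity, Oracle Complexity.

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $X\subset\mathbb R^n$ is convex and compact and $f$ is upper-$C^{1,\alpha}$, that is, locally the minimum of a compact family of functions with $\alpha$-Hölder gradients [6]. De Oliveira [7] proved that the Frank–Wolfe (FW) algorithm, fed with arbitrary Clarke subgradients, reaches a gap of $\delta$ in $\mathcal O(\delta^{-(1+\alpha)/\alpha})$ iterations. See [16] for an earlier result on smooth-minus-convex functions. The points so obtained are only Clarke-stationary and may be maximizers. For d(irectional)-stationarity, [7] regards further structure as indispensable and offers two options: finitely many known pieces of $f$, as in [20], or finitely many known vertices of $X$, as in [3].

Later work has settled the asymptotic question. Greenstein and Hallak [13] add one random step to any feasible method and obtain d-stationary cluster points almost surely, on any closed convex set. The rates they preserve concern the weaker criterion of the base method. Feng and Yuan [9] obtain d-stationarity for finite-max difference-of-convex programs by perturbing the query point.

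Finite-time results exist for particular sets. Beck and Hallak [3, 4] treat polyhedra by means of positive spanning sets. Greenstein and Hallak [14] treat $C^2$ boundaries with curvature bounds, using exact line searches, along directions that admit a prescribed step length. Exponential lower bounds for local guarantees are known for general Lipschitz functions without constraints [17, 18]. We know of no necessary condition on the feasible set. This leads to our question: *if $f$ is a black box, which sets $X$ put d-stationarity within reach?*

### Contributions and organization

We answer the question for all convex compact sets, up to polynomial factors. Section 2 normalizes the problem, defines a rate $(T,r)$ of d-stationarity, and introduces a constant $\kappa_X(\delta)$ that depends on $X$ alone.

Section 3 gives a randomized FW variant that has, on every $X$,

$$T(\delta)=\mathcal O(\delta^{-p}),\qquad r(\delta)=c_\alpha\Big(\frac{\delta}{n\,\kappa_X(\delta/8)}\Big)^{5p},\qquad p=\frac{1+\alpha}{\alpha}.$$

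Section 4 shows that every rate of every randomized method satisfies

$$T\big(\delta\, r(\delta)^2/4\big)+1\ \ge\ r(\delta)\,\kappa_X(4\delta)/20\qquad(0<\delta\le 1/4).$$

A dichotomy follows. On a given family of sets, either no polynomial rate exists, or a polynomial radius can be had for the same order of calls as Clarke stationarity. Section 5 decides between the two cases for several standard sets. For integral polytopes with small data, the relevant quantity is the maximal vertex degree, and the number of vertices plays no role.

Two limitations should be kept in mind. We count only calls to the oracle of $f$, and on a general $X$ our algorithm uses probability measures that come from a minimax argument. We also make no claim that the exponent $5p$ is sharp.

### Notation

Throughout, $X\subset\mathbb R^n$ is convex and compact with $0<\operatorname{Diam}(X)\le1$ in the Euclidean norm. We fix $\alpha\in(0,1]$ and set $p=(1+\alpha)/\alpha\ge2$. Positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$. We write $t_+=\max\{t,0\}$, and $\partial^{\mathtt C}$ denotes the Clarke subdifferential. Oracles and methods are assumed Borel measurable.

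## 2 Main definitions, rates and the summing constant

Let $\mathcal F(X)$ be the class of functions that are upper-$C^{1,\alpha}$ on an open set containing $X$ and satisfy

$$\|g\|\le1,\qquad f(y)\le f(x)+\langle g,y-x\rangle+\|y-x\|^{1+\alpha}\qquad\text{for all }x,y\in X,\ g\in\partial^{\mathtt C}f(x). \tag{2}$$

By the proof of [7, Lem. 5], every upper-$C^{1,\alpha}$ function has a positive multiple in $\mathcal F(X)$. Members of $\mathcal F(X)$ are $1$-Lipschitz on $X$ by the mean value theorem [5, Thm. 2.3.7]. An *oracle* for $f$ returns $f(x)$ and some $g\in\partial^{\mathtt C}f(x)$ at any $x\in X$.

Define the FW gap and its largest value over the subdifferential:

$$\theta(x,g):=\max_{z\in X}\langle g,x-z\rangle,\qquad \Theta(x):=\max_{g\in\partial^{\mathtt C}f(x)}\theta(x,g).$$

On $X$ we have $0\le\theta(x,g)\le\|g\|$, and $\theta(\cdot,g)$ is affine with gradient $g$. By [7, Prop. 2], $\Theta(x)=\max_{z\in X}-f'(x;z-x)$. Hence $x$ is d-stationary exactly when $\Theta(x)=0$. The function $\Theta$ is upper semicontinuous, because $\partial^{\mathtt C}f$ is locally bounded and has a closed graph.

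Small values of $\Theta$ do not pass to the limit. For $f(x)=\min\{x^2/2+x,\ x^2/2\}$ on $[-1/2,1/2]$, adapted from [7, Ex. 9], we have $\Theta(1/k)\to0$ but $\Theta(0)=1/2$. We therefore look at a neighborhood, as Goldstein [11] does, but impose the condition on *all* nearby subgradients.

▶ **Definition 1.** *Let $r,\delta\in(0,1]$. A point $x\in X$ is $(r,\delta)$-d-stationary if $\Theta(y)\le\delta$ for all $y\in X$ with $\|y-x\|\le r$.*

This notion captures exactly what convergence to d-stationary points means.

▶ **Proposition 2.** *All cluster points of $\{x^k\}\subset X$ are d-stationary if and only if, for every $\delta\in(0,1]$, there is $r\in(0,1]$ such that all but finitely many $x^k$ are $(r,\delta)$-d-stationary.*

**Proof.** The condition gives $\Theta\le\delta$ at every cluster point, for every $\delta$. Conversely, suppose that $\Theta$ vanishes on the compact set $L$ of cluster points. The closed set $\{\Theta\ge\delta\}$ misses $L$, so it misses the closed $2r$-neighborhood of $L$ for some $r>0$. All but finitely many $x^k$ lie within $r$ of $L$. ◀

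A rate must therefore quantify both $r$ and "all but finitely many", for all $\delta$ at once.

▶ **Definition 3** (Rate). *A method knows $X$, $\alpha$ and a budget $N$. It makes at most $N$ adaptive, possibly randomized, oracle calls and outputs a point of $X$. Let $T:(0,1]\to\mathbb N$ be nonincreasing and let $r:(0,1]\to(0,1]$. The method has rate $(T,r)$ if, for every $f\in\mathcal F(X)$, every oracle for $f$, every $\delta$ and every $N\ge T(\delta)$, the output is $(r(\delta),\delta)$-d-stationary with probability at least $3/4$.*

We now turn to the geometry. A vector $g$ is *$\delta$-steep at $x\in X$* if $\theta(x,g)\ge\delta\|g\|$.

▶ **Definition 4** (Summing constant). *Let $\kappa_X(\delta)$ be the least $\kappa\ge1$ such that*

$$\sum_i\theta(x,g_i)\ \le\ \kappa\,\max_{z\in X}\sum_i\langle g_i,x-z\rangle_+ \tag{3}$$

*for every $x\in X$ and every finite family $(g_i)$ of vectors that are $\delta$-steep at $x$.*

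On the left of (3), each $g_i$ chooses its own FW point. On the right, they all share one point. This is a one-sided analogue of the absolutely summing norm of Pietsch [21]. Clearly $\kappa_X$ is nonincreasing in $\delta$.

We say that $X$ has *$M$ disjoint caps at level $\delta$* if there are $\bar x\in X$ and nonzero $g_1,\dots,g_M$, all $\delta$-steep at $\bar x$, such that the sets $\{z\in X:\langle g_i,\bar x-z\rangle>0\}$ are pairwise disjoint.

▶ **Lemma 5.**

- *(a) Let $A\ge1$. Suppose that each $x\in X$ has a list $z_1,\dots,z_m\in X$ with $\theta(x,g)\le A\sum_l\langle g,x-z_l\rangle_+$ for all $g$ that are $\delta$-steep at $x$. Then $\kappa_X(\delta)\le Am$.*
- *(b) Always $\kappa_X(\delta)\le2(5/\delta)^n$. If $X$ is a polytope, then $\kappa_X(\delta)$ is at most its number of vertices.*
- *(c) If $X$ has $M$ disjoint caps at level $\delta$, then $\kappa_X(\delta)\ge M$.*

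**Proof.** For (a), sum over the family $(g_i)$ and exchange the two sums. For (b), apply (a) either with $A=2$ and a $\delta/2$-net of at most $(5/\delta)^n$ points, or with $A=1$ and the vertices. For (c), scale each $g_i$ so that $\theta(\bar x,g_i)=1$. For each $z$, at most one term on the right of (3) is nonzero, and it is at most $1$. ◀

Lists as in (a) are the polling sets of direct search. Roberts and Royer have used related lists under constraints; see the account in [22, §J.6].

## 3 A Frank–Wolfe variant for arbitrary feasible sets

The algorithm has two random ingredients. The first follows the idea of probabilistic feasible descent [12]. A *sampler* consists of numbers $\eta_j\in(0,2^{-j}]$ and $\pi_j\in(0,1]$ for $j\ge1$, and of probability measures $\mu_{j,x}$ on $X$, Borel in $x$, such that

$$\mu_{j,x}\{z:\ \langle g,x-z\rangle\ge\eta_j\}\ \ge\ \pi_j\qquad\text{whenever }\|g\|\le1\text{ and }\theta(x,g)\ge2^{-j}. \tag{4}$$

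The next proof adapts the argument behind Pietsch's domination theorem [21].

▶ **Lemma 6.** *Let $\kappa_j=\kappa_X(2^{-j-1})$. There is a sampler with $\eta_j=2^{-j}/(8\kappa_j)$ and $\pi_j=1/(2\kappa_j)$.*

**Proof.** Put $\delta=2^{-j-1}$ and fix $\bar x\in X$. Let $G$ be the set of vectors $g$ that are $\delta$-steep at $\bar x$ and have $\theta(\bar x,g)=1$. For a finitely supported probability $\nu$ on $G$, inequality (3) applied to the vectors $\nu(g)g$ gives

$$\max_{z\in X}\int\langle g,\bar x-z\rangle_+\,d\nu(g)\ge1/\kappa_j .$$

The probability measures $\mu$ on $X$ form a weakly compact convex set. The double integral is affine in $\mu$ and in $\nu$, and it is weakly continuous in $\mu$. Fan's minimax theorem [8] therefore gives $\mu_{\bar x}$ with $\int\langle g,\bar x-z\rangle_+\,d\mu_{\bar x}(z)\ge1/\kappa_j$ for all $g\in G$. (If $G$ is empty, take any measure.)

The integrand is at most $1$. So, by homogeneity, every $g\neq 0$ that is $\delta$-steep at $\bar x$ satisfies

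$$\mu_{\bar x}\{z:\ \langle g,\bar x-z\rangle\ge\theta(\bar x,g)/(2\kappa_j)\}\ge1/(2\kappa_j).$$

Take a finite $\delta/(4\kappa_j)$-net of $X$, and set $\mu_{j,x}=\mu_{\bar x}$ for the first net point $\bar x$ within that distance of $x$. If $\|g\|\le1$ and $\theta(x,g)\ge2\delta$, then $\theta(\bar x,g)\ge\delta$. On the set displayed above we then have $\langle g,x-z\rangle\ge\delta/(2\kappa_j)-\delta/(4\kappa_j)=\eta_j$. ◀

The second ingredient is a small perturbation of the query point, as in [9]. Fix $c_i,b_i\in\mathbb R^n$, $i=1,\dots,n$, with $c_i\in X$ and $c_i+b_i\in X$, such that every element of $X-X$ can be written as $\sum_i\lambda_ib_i$ with $|\lambda_i|\le2$.

Such vectors exist by Cramer's rule: maximize the absolute determinant over $X-X$ within its span, and pad with zeros. They form an approximate barycentric spanner [1]. Let

$$\xi=\frac1n\sum_{i=1}^n(c_i+s_ib_i)\in X,\qquad s_1,\dots,s_n\ \text{independent and uniform on }[1/4,3/4]. \tag{5}$$

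---

**Algorithm 1** Frank–Wolfe with perturbation and sampling

1. Let $x^1\in X$ and a sampler be given.
2. **for** $k=1,2,\dots$ **do**
3. &emsp;Draw $\xi^k$ as in (5). Set $\sigma_k=\frac1{k(k+1)}$ and $y^k=(1-\sigma_k)x^k+\sigma_k\xi^k$.
4. &emsp;Get $g^k\in\partial^{\mathtt C}f(y^k)$ and $v^k\in\arg\min_{z\in X}\langle g^k,z\rangle$. Set $\theta_k=\langle g^k,y^k-v^k\rangle$.
5. &emsp;Set $u^k=y^k+(\theta_k/2)^{1/\alpha}(v^k-y^k)$.
6. &emsp;Draw $j\ge1$ with probability $\frac1{j(j+1)}$, and then $z^k\sim\mu_{j,y^k}$. Set $w^k=y^k+(\eta_j/2)^{1/\alpha}(z^k-y^k)$.
7. &emsp;Let $x^{k+1}$ be whichever of $u^k,w^k$ has the smaller value of $f$.
8. **end for**

Given a budget $N\ge3$, stop after $K=\lfloor N/3\rfloor$ iterations and output $y^k$ with $k$ uniform in $\{1,\dots,K\}$.

---

The comparison in line 7 between a base step and one random step is that of [13]. What matters here is the law of the random step.

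Let $D_k=f(y^k)-f(x^{k+1})$. Inequality (2) gives $f(u^k)\le f(y^k)-(\theta_k/2)^p$. Moreover, $f(y^k)\le f(x^k)+\sigma_k$, $\sum_k\sigma_k=1$, and $f$ varies by at most $1$ on $X$. Therefore

$$D_k\ge(\theta_k/2)^p,\qquad\sum_{k\ge1}D_k\le2. \tag{6}$$

▶ **Lemma 7.** *Let $f\in\mathcal F(X)$, and suppose that $x\in X$ is not $(r,\delta)$-d-stationary. Then there is $h$ with $\|h\|\le1$, $\theta(x,h)>\delta-r$ and*

$$f(w)\le f(x)+4r+\langle h,w-x\rangle+\|w-x\|^{1+\alpha}\qquad\text{for all }w\in X. \tag{7}$$

**Proof.** Take $y\in X$ with $\|y-x\|\le r$ and $h\in\partial^{\mathtt C}f(y)$ with $\theta(y,h)>\delta$. Write (2) at $y$, and replace $y$ by $x$ in its three terms. The errors are at most $r$, $r$ and $2r$, the last because $t^{1+\alpha}$ is $2$-Lipschitz on $[0,1]$. ◀

The first estimate handles short runs and does not involve the sampler.

▶ **Lemma 8.** *Let $f\in\mathcal F(X)$, $x\in X$, $\sigma\in(0,1]$ and $y=(1-\sigma)x+\sigma\xi$. Let $\mathcal E$ be the event that $y$ is not $(r,\delta)$-d-stationary although $\theta(y,g)\le\delta/2$ for some $g\in\partial^{\mathtt C}f(y)$. Then*

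$$\mathbb P(\mathcal E)\le\frac{96n}{\delta}\Big(\frac{64n^2r}{\sigma\delta}\Big)^{\alpha}.$$

**Proof.** Put $t=64n^2r/(\sigma\delta)$. We may assume $t\le1/4$, since otherwise the bound exceeds $1$. In particular $r\le\delta/4$.

Let $a=t\sigma/n=64nr/\delta$. Replacing $s_i$ by $s_i\pm t\in[0,1]$ moves $y$ to $y\pm ab_i\in X$. By (2), the following quantities are nonnegative:

$$E_i=2f(y)-f(y+ab_i)-f(y-ab_i)+2a^{1+\alpha}.$$

Fix all variables except $s_i$, and let $\psi(s_i)=f(y)-f(y-ab_i)$. Then $|\psi|\le a$ and $E_i=\psi(s_i)-\psi(s_i+t)+2a^{1+\alpha}$. Since $s_i$ has density $2$, its integration gives

$$2\int_{1/4}^{1/4+t}\psi-2\int_{3/4}^{3/4+t}\psi+2a^{1+\alpha}\le4ta+2a^{1+\alpha}.$$

As $a\le t\le1$, we obtain $\mathbb E\,E_i\le6at^\alpha$.

On $\mathcal E$, take $h$ from Lemma 7 at $y$. Applying (7) to one of the points $y\pm ab_i$ and (2) to the other, with the appropriate choice of sign, gives

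$$E_i\ge a\,|\langle h-g,b_i\rangle|-4r.$$

Since $\theta(y,h)-\theta(y,g)\ge\delta/4$, some $z\in X$ has $\langle h-g,y-z\rangle\ge\delta/4$. The choice of the $b_i$ then yields $\sum_i|\langle h-g,b_i\rangle|\ge\delta/8$. Hence $\sum_iE_i\ge a\delta/8-4nr=a\delta/16$ on $\mathcal E$. Markov's inequality concludes the proof. ◀

The second estimate handles long runs.

▶ **Proposition 9.** *Let $f\in\mathcal F(X)$ and $\delta\in(0,1]$. Choose $j$ with $\delta/4<2^{-j}\le\delta/2$, and put $\gamma=(\eta_j/2)^p$. The expected number of indices $k\ge1$ for which $y^k$ is not $(\gamma/8,\delta)$-d-stationary is at most*

$$B:=\frac{36}{\delta^2\,\pi_j\,\gamma}.$$

**Proof.** Condition on the run up to $y^k$, and suppose that $y^k$ is not $(\gamma/8,\delta)$-d-stationary. Since $\gamma/8\le\delta/2$, the vector $h$ of Lemma 7 has $\theta(y^k,h)\ge2^{-j}$. By (4), with probability at least $\pi_j/(j(j+1))$ line 6 draws this level $j$ and a point with $\langle h,y^k-z^k\rangle\ge\eta_j$.

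In that case (7), with $\tau=(\eta_j/2)^{1/\alpha}$, gives

$$f(w^k)\le f(y^k)+\gamma/2-\tau\eta_j+\tau^{1+\alpha}=f(y^k)-\gamma/2.$$

As $D_k\ge0$ always, its conditional expectation is at least $\gamma\pi_j/(2j(j+1))$. Now sum over $k$, and use (6) together with $j(j+1)\le\log_2^2(8/\delta)\le9/\delta^2$. ◀

▶ **Theorem 10.** *Algorithm 1 with the sampler of Lemma 6 has the rate*

$$T(\delta)=\big\lceil50(4/\delta)^p\big\rceil,\qquad r(\delta)=c_\alpha\Big(\frac{\delta}{n\,\kappa_X(\delta/8)}\Big)^{5p}.$$

*If it runs indefinitely on $f\in\mathcal F(X)$, then almost surely every cluster point of $\{y^k\}$ is d-stationary.*

**Proof.** The last assertion follows from Proposition 2 and from Proposition 9 applied to $\delta=1,1/2,1/3,\dots$.

Fix $\delta$, take $\gamma$ and $B$ from Proposition 9, and set

$$r=\frac{\delta}{2^{11}n^2B^2}\Big(\frac{\delta}{768n}\Big)^{1/\alpha}.$$

Since $B\ge1/\gamma\ge1$, we have $r\le\gamma/8$. A budget $N\ge T(\delta)$ gives $K\ge16(4/\delta)^p$. We bound the probability that the output is not $(r,\delta)$-d-stationary in two cases.

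- $K\ge4B$. By Proposition 9, this probability is at most $B/K\le1/4$.
- $K<4B$. By (6), at most $2(4/\delta)^p\le K/8$ indices have $\theta_k>\delta/2$. For $k\le K$ we have $\sigma_k\ge1/(32B^2)$. Lemma 8, applied conditionally on $x^k$, bounds by $1/8$ the probability that $\theta_k\le\delta/2$ while $y^k$ is not $(r,\delta)$-d-stationary. The total is again at most $1/4$.

Finally, let $\kappa=\kappa_X(\delta/8)\ge\kappa_j$. Then $\gamma\ge(\delta/(64\kappa))^p$ and $\pi_j\ge1/(2\kappa)$, so $B\le C_\alpha(\kappa/\delta)^{p+2}$. Thus $r\ge c_\alpha(\delta/(n\kappa))^{3p+4}$, and $3p+4\le5p$. ◀

## 4 Lower bounds and the characterization

We now show that $\kappa_X$ constrains every method. Hiding a descent region in an unlikely cap is a classical device [19, 18]. Here inequality (3) supplies the caps on an arbitrary set.

Fix $\delta\in(0,1/4]$, $\bar x\in X$ and $\rho\ge0$. Call $g$ *admissible* if $\|g\|\le1/2$ and $\theta(\bar x,g)=2\delta$. Any nonzero vector that is $4\delta$-steep at $\bar x$ has an admissible positive multiple. For admissible $g$, define

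$$F_0(x)=\tfrac\delta4\|x-\bar x\|^2,\qquad f_g(x)=\min\{F_0(x),\ F_0(x)+\rho+\langle g,x-\bar x\rangle\},$$

$$C_g=\{z\in X:\ \langle g,\bar x-z\rangle>\rho\}.$$

We have $\|\nabla F_0\|\le\delta/2$ on $X$, and $f_g-F_0$ is concave, so $f_g\in\mathcal F(X)$. The gradient of each active piece is a Clarke subgradient [7, Eq. (4)]. We use the oracle that returns $(F_0,\nabla F_0)$ on $X\setminus C_g$.

▶ **Lemma 11.** *Let $g$ be a random admissible vector with $\mathbb P(z\in C_g)\le\pi$ for every $z\in X$.*

- *(a) If a method has rate $(T,r)$ and $\rho\le\delta\, r(\delta)/5$, then $T(\delta\, r(\delta)^2/4)+1\ge1/(2\pi)$.*
- *(b) If $\rho=0$, then for every method and budget $N$ there is an admissible $g$ with the following property. The output on $f_g$ lies at distance less than $3\delta$ from some d-stationary point with probability at most $(N+1)\pi$.*

**Proof.** Run the method on $F_0$. Its queries and its output are at most $N+1$ points, and they are independent of $g$. With probability at least $1-(N+1)\pi$, none of them lies in $C_g$. In that event the run on $f_g$ with the same random choices is identical. Hence

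$$\mathbb P(\text{the output on }f_g\text{ lies in }C_g)\le(N+1)\pi. \tag{8}$$

We also note that for $x\in X\setminus C_g$,

$$\Theta(x)\ge\langle\nabla F_0(x),x-\bar x\rangle=\tfrac\delta2\|x-\bar x\|^2. \tag{9}$$

(a) Write $r=r(\delta)$ and $\epsilon=\delta r^2/4$. Let $z$ attain $\theta(\bar x,g)$, and put $y=\bar x+\frac r5(z-\bar x)$. Then $\langle g,\bar x-y\rangle=2\delta r/5>\rho$, so the second piece is active at $y$. Thus

$$\Theta(y)\ge\theta(y,g)-\delta/2=2\delta(1-r/5)-\delta/2>\delta.$$

If $x\notin C_g$ and $\Theta(x)\le\epsilon$, then (9) gives $\|x-y\|\le r/\sqrt2+r/5<r$. Such an $x$ is not $(r,\delta)$-d-stationary.

Take $N=T(\epsilon)\ge T(\delta)$. For every $g$, with probability at least $1/2$ the output is $(r,\delta)$-d-stationary and also has $\Theta\le\epsilon$. It then lies in $C_g$, and (8) gives the claim.

(b) Let $y$ be d-stationary for $f_g$. By (9), either $y\in C_g$ or $y=\bar x$. In both cases the second piece is active at $y$, so $\theta(y,g)\le\|\nabla F_0(y)\|\le\delta/2$. Since $\theta(y,g)=2\delta-\langle g,\bar x-y\rangle$, we get $\langle g,\bar x-y\rangle\ge3\delta/2$. As $\|g\|\le1/2$, every point of $X$ at distance less than $3\delta$ from $y$ lies in $C_g$. Now apply (8), and fix a value of $g$ for which the probability is at most its average. ◀

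▶ **Theorem 12.** *Let $\delta\in(0,1/4]$. Every rate $(T,r)$ on $X$ satisfies*

$$T\big(\delta\, r(\delta)^2/4\big)+1\ \ge\ r(\delta)\,\kappa_X(4\delta)/20. \tag{10}$$

*If $X$ has $M$ disjoint caps at level $4\delta$, then the left side of (10) is at least $M/2$. In this case, any method that comes, with probability at least $1/2$, at distance less than $3\delta$ from a d-stationary point of every $f\in\mathcal F(X)$ needs $M/2-1$ calls. All three bounds already hold for minima of two convex quadratics.*

**Proof.** For (10) we may assume $\kappa_X(4\delta)>1$. Take $1\le\kappa<\kappa_X(4\delta)$. Then (3) fails at some $\bar x$, for some nonzero $4\delta$-steep vectors $g_i$.

Draw $i$ with probability proportional to $\theta(\bar x,g_i)$, and put $g=2\delta g_i/\theta(\bar x,g_i)$. This vector is admissible, and the failure of (3) means that

$$\mathbb E\,\langle g,\bar x-z\rangle_+\le2\delta/\kappa\qquad\text{for all }z\in X.$$

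For $\rho=\delta\, r(\delta)/5$, Markov's inequality allows $\pi=10/(\kappa\, r(\delta))$. Apply Lemma 11(a), and let $\kappa\uparrow\kappa_X(4\delta)$.

For the other two bounds, choose one of the $M$ caps uniformly at random. Then apply Lemma 11 with $\rho=0$ and $\pi=1/M$. ◀

▶ **Corollary 13.** *Let $\mathcal X$ be a family of convex compact sets of diameter in $(0,1]$, of arbitrary dimensions. Below, "polynomial" means at most $(2n/\delta)^c$ for all $X\in\mathcal X$ and $\delta\in(0,1]$, where $X\subset\mathbb R^n$ and $c$ depends only on $\mathcal X$ and $\alpha$. The following are equivalent.*

- *(i) On each $X\in\mathcal X$, some method has a rate with $T$ and $1/r$ polynomial.*
- *(ii) $\kappa_X(\delta)$ is polynomial.*
- *(iii) On each $X\in\mathcal X$, Algorithm 1 has a rate with $T(\delta)=\lceil50(4/\delta)^p\rceil$ and $1/r$ polynomial.*

*In particular, (i) does not depend on $\alpha$.*

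**Proof.** Under (i), the argument of $T$ in (10) is at least $\frac\delta4(\delta/2n)^{2c}$, so (10) gives (ii). Theorem 10 shows that (ii) implies (iii), and (iii) trivially implies (i). ◀

▶ **Remark 14.** The bound (10) compares two accuracies, $\delta$ and $\delta r(\delta)^2/4$. This is essential: for a single prescribed $\delta$, Lemma 8 and (6) give a polynomial radius on every set. Proposition 2 shows why one accuracy cannot express convergence to d-stationary points. The distance bound in Theorem 12 does not depend on Definition 3 at all.

The hard functions have the finite-minimum form treated in [7, §4]. An oracle for the individual pieces, as assumed there, reveals $g$ in one call. The difficulty thus comes entirely from the black box.

Queries outside $X$ do not help. Replace $f_g$ by

$$F_0+\min\{-\tfrac12\operatorname{dist}(\cdot,X),\ \rho+\langle g,\cdot-\bar x\rangle\}.$$

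This function belongs to $\mathcal F(X)$ and agrees with $f_g$ on $X$. Its first piece is active at every point whose projection onto $X$ lies outside $C_g$. The proof of Lemma 11 therefore goes through, with the reference run made on $F_0-\frac12\operatorname{dist}(\cdot,X)$.

## 5 Tractable and intractable feasible sets

We now evaluate the criterion on sets commonly used with the FW algorithm. The proofs are in the Appendix.

▶ **Theorem 15** (Polytopes). *Let $H\ge1$, and let $P=\{x:Ax\le b\}\subset[0,H]^n$ have at least two vertices, all of them integral. Suppose that $A$ has integer entries in $[-H,H]$. Let $\Delta$ be the largest number of edges at a vertex of $P$. Put $W=n^2H^2$ and $X=P/(H\sqrt n)$.*

- *(a) $\kappa_X(\delta)\le(n+1)W\Delta$ for all $\delta$, and $X$ has $\Delta$ disjoint caps at level $1/(2W^2)$.*
- *(b) With a sampler built from edge directions, Algorithm 1 has a rate with*

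$$r(\delta)=\frac18\Big(\frac{\delta}{8(n+1)W}\Big)^p,\qquad T(\delta)=\mathcal O\Big(\frac{n\,\Delta}{\delta^2\,r(\delta)}\Big).$$

- *(c) Every rate satisfies $T(\delta_0\,r(\delta_0)^2/4)\ge\Delta/2-1$, where $\delta_0=1/(8W^2)$.*

Suppose that $H$ is polynomial in $n$. Then a polynomial rate exists if and only if $\Delta$ is polynomial in $n$. Moreover, for a polynomial radius and high enough polynomial accuracy, the optimal number of calls is $\Delta$ up to polynomial factors. This replaces the enumeration of all vertices in [7, Prop. 13] by a condition that is also necessary.

▶ **Example 16.** The cube and the permutahedron have $\Delta\le n$. A matroid base polytope has $H=1$ and $\Delta\le n^2/4$, because its edges are parallel to vectors $e_i-e_j$ [10]. These families satisfy Corollary 13(iii), although they can have exponentially many vertices.

The Birkhoff polytope of $m\times m$ doubly stochastic matrices has $n=m^2$ and $H=1$. Two permutations are adjacent exactly when they differ by a single cycle [2], so $\Delta\ge(m-1)!$. By Theorem 12, coming closer than $3/(8m^8)$ to a d-stationary point, with probability $1/2$, takes at least $(m-1)!/2-1$ calls. Yet this polytope has at most $m^2$ facets, and linear functions are minimized over it in polynomial time.

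Curved boundaries are harmless as long as the nearly active constraints are uniformly independent.

▶ **Proposition 17** (Smooth constraints). *Let $X=\{x:\varphi_i(x)\le0\text{ for all }i\}$, for finitely many convex differentiable functions $\varphi_i$ on $\mathbb R^n$. Let $\beta,\omega\in(0,1]$. Assume the following at every $x\in X$.*

- *For all $i$ and all $\|d\|\le1$, we have $\|\nabla\varphi_i(x)\|\le1$ and $\varphi_i(x+d)\le\varphi_i(x)+\langle\nabla\varphi_i(x),d\rangle+\|d\|^{1+\beta}$.*
- *The matrix $J$ whose rows are the gradients $\nabla\varphi_i(x)$ with $\varphi_i(x)\ge-\omega$ satisfies $\|J^\top\lambda\|\ge\omega\|\lambda\|$ for all $\lambda$.*

*Then $\kappa_X(\delta)\le4n\big(16n^2/(\omega^3\delta)\big)^{1/\beta}$.*

For fixed $q\in(1,\infty)$, this applies to the $\ell_q$-ball of radius $R=1/(2\sqrt n)$. Take $\varphi$ to be an inverse-polynomial multiple of $\|x\|_q^q-R^q$, with $\beta=\min\{1,q-1\}$ and $1/\omega$ polynomial in $n$. The cases $q=1$ and $q=\infty$ follow from Lemma 5(b) and Theorem 15. The matrix analogues of the simplex and the $\ell_1$-ball behave in the opposite way.

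▶ **Proposition 18** (Spectral sets). *Let $m\ge2$. Let $Y$ be a convex compact set of $(m+1)\times(m+1)$ matrices that contains $uu^\top$ for every unit vector $u$ and lies in the unit nuclear-norm ball. For $\delta\le1/16$, the set $X=Y/2$ has at least $(16\delta)^{-(m-1)/2}$ disjoint caps at level $\delta$.*

This covers the nuclear-norm ball and the spectrahedron $\{Z\succeq0:\operatorname{tr}Z=1\}$. At level $1/64$ there are $2^{m-1}$ caps. By Theorem 12, coming within Frobenius distance $1/100$ of a d-stationary point, with probability $1/2$, takes at least $2^{m-2}-1$ calls. On the same instances, $\bar x$ is a Clarke-stationary point that is known in advance.

## A Appendix

### A.1 Proof of Theorem 15

Let $v$ be a vertex of $P$. Choose $n$ linearly independent rows of $A$ that are tight at $v$, and let $a$ be minus their sum. Then $\langle a,z-v\rangle\ge0$ on $P$, with equality only at $v$. By integrality and the bounds on the data,

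$$1\le\langle a,u-v\rangle\le W\qquad\text{for every vertex }u\ne v. \tag{11}$$

*Upper bounds.* Let $E(v)$ be the set of vectors $w-v$ with $w$ adjacent to $v$. Each $z\in P$ can be written as $z=v+\sum_{e\in E(v)}t_ee$ with $t_e\ge0$. By (11), $\sum_et_e\le\langle a,z-v\rangle\le W$. Computing gaps over $P$, we obtain

$$\theta(v,g)\le W\max_{e\in E(v)}\langle-g,e\rangle_+.$$

Using a fixed triangulation, write $x\in P$ as a convex combination $\sum_{i=0}^n\lambda_iv_i$ of vertices. The points $z_{i,e}=x+\lambda_ie$, for $e\in E(v_i)$, belong to $P$. There are at most $(n+1)\Delta$ of them. Since $\theta(\cdot,g)$ is affine,

$$\theta(x,g)=\sum_i\lambda_i\,\theta(v_i,g)\le W\sum_{i=0}^n\ \max_{e\in E(v_i)}\langle g,x-z_{i,e}\rangle_+.$$

This inequality is unchanged when $P$ is rescaled to $X$. Lemma 5(a) now gives the bound on $\kappa_X$.

The same inequality shows that the uniform law on the list $(z_{i,e})$ is a sampler, with $\eta_j=2^{-j}/((n+1)W)$ and $\pi_j=1/((n+1)\Delta)$. In Proposition 9 we then have $\gamma\ge8r(\delta)$, and the output fails with probability at most $B/K$. Taking $K\ge4B$ proves (b).

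*Lower bounds.* Let $v$ have $\Delta$ neighbors. For a neighbor $w$, choose $n-1$ linearly independent rows of $A$ that are tight on the edge $[v,w]$, and let $h_w$ be minus their sum. Then $\langle h_w,w-v\rangle=0$, and $\langle h_w,u-v\rangle\ge1$ for every vertex $u\notin\{v,w\}$.

Put $g_w=2Wh_w-a$. We have $\langle g_w,v-w\rangle\ge1$ and $\|g_w\|\le2Wn^{3/2}H$. After division of $P$ by $H\sqrt n$, the vector $g_w$ is therefore $1/(2W^2)$-steep at the image of $v$.

Fix $z\in P$ and a representation $z=\sum_u\lambda_uu$ as a convex combination of vertices. With $\Lambda=\sum_{u\ne v}\lambda_u$, inequality (11) gives

$$\langle g_w,z-v\rangle\ge2W(\Lambda-\lambda_w)-W\Lambda=W(\Lambda-2\lambda_w).$$

The right side is negative for at most one $w$, so the caps are disjoint. This completes (a), and (c) follows from Theorem 12. ◀

### A.2 Proof of Proposition 17

We choose adapted coordinates and tilt the coordinate directions inward, as [14] does for a single $C^2$ constraint.

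Fix $x\in X$. Append to $J$ an orthonormal basis of its kernel, to get an $n\times n$ matrix $Q$. Its rows have norm at most $1$, and $\|Q^{-1}\|\le1/\omega$. Let $v_1,\dots,v_n$ be the columns of $Q^{-1}$. Let $[m_l^-,m_l^+]\subset[-1,1]$ be the range of $(Q(z-x))_l$ over $z\in X$.

The $2n$ vectors $d=m_l^\pm v_l$ have norm at most $1/\omega$ and satisfy

$$\theta(x,g)\le\sum_d\langle-g,d\rangle_+ .$$

By convexity of $\varphi_i$, they also satisfy $\langle\nabla\varphi_i(x),d\rangle\le-\varphi_i(x)$ for every row of $J$.

Put

$$v=\sum_lv_l,\qquad s=\frac{\omega\delta}{4n^2},\qquad t=\Big(\frac{s\omega^2}4\Big)^{1/\beta},\qquad z_d=x+t(d-sv).$$

Then $\langle\nabla\varphi_i(x),v\rangle=1$ for the rows of $J$. Also $\|sv\|\le\delta/(4n)$ and $\|z_d-x\|\le2t/\omega\le1$.

For a row of $J$, we have

$$\varphi_i(z_d)\le(1-t)\varphi_i(x)-ts+(2t/\omega)^{1+\beta}\le0.$$

For any other constraint, $\varphi_i(z_d)\le-\omega+4t/\omega\le0$. Thus $z_d\in X$.

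If $g$ is $\delta$-steep at $x$, then

$$\sum_d\langle g,x-z_d\rangle_+\ge t\big(\theta(x,g)-\delta\|g\|/2\big)\ge t\,\theta(x,g)/2.$$

Lemma 5(a) yields $\kappa_X(\delta)\le4n/t$, which is the stated bound. ◀

### A.3 Proof of Proposition 18

Let $e$ be a unit vector, and put $\bar Z=ee^\top$ and $s=4\delta$. For a unit vector $u\perp e$, define

$$G_u=-ee^\top-(1+s)uu^\top.$$

Then $\|G_u\|_F\le2$ and $\langle G_u,\bar Z-uu^\top\rangle=s$. Hence $G_u$ is $\delta$-steep for $X$ at $\bar Z/2$.

Let $t=(1-s)/(1+s)$. If $|\langle u,u'\rangle|\le t$, then the operator norm of $G_u+G_{u'}$ is

$$\max\{2,\ (1+s)(1+|\langle u,u'\rangle|)\}=2.$$

By duality with the nuclear norm, $\langle G_u+G_{u'},\bar Z-Z\rangle\le-2+2=0$ for all $Z\in Y$. The caps of $G_u$ and $G_{u'}$ are therefore disjoint.

Take a maximal family of unit vectors in $e^\perp\cong\mathbb R^m$ with pairwise $|\langle u,u'\rangle|\le t$. The sets $\{w:|\langle u,w\rangle|>t\}$, for $u$ in this family, cover the unit sphere.

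For $w$ uniform on the sphere, $1-\langle u,w\rangle^2$ has density proportional to $y^{(m-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function at $y$ is at most $y^{(m-1)/2}$. Each covering set thus has measure at most

$$(1-t^2)^{(m-1)/2}\le(4s)^{(m-1)/2}.$$

The family consequently has at least $(16\delta)^{-(m-1)/2}$ members. ◀
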